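# Exact efficiency of one-shot robust regression for nonrandomly distributed data with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust regression on nonrandomly distributed data usually takes at least two rounds of communication, the first of which collects a pilot sample. We determine how much efficiency is lost with only one round. We study a linear model with $p$ standard Gaussian covariates, a coefficient vector of norm at most $R$, and independent errors whose score is bounded and uniformly continuous. The $N=p^{\alpha}$ records may be stored in any way, possibly depending on the responses. Each machine sends one message of $p^{\gamma}$ bits, where $1<\gamma<\alpha$ and $\gamma$ is not an integer. As $p\to\infty$, the minimax mean squared error over all protocols is $(1+o(1))p/(NI_k)$. Here $k=\lfloor\gamma\rfloor$, and $I_k$ is the part of the Fisher information carried by polynomials of degree at most $k$ in the covariates. It is always smaller than the full information. For $t(3)$ errors and $\gamma>2$, the optimal efficiency falls to that of least squares as $R\to\infty$. For Cauchy errors it falls to zero. In contrast, two rounds of $O(p\log N)$ bits come arbitrarily close to full efficiency.

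**Keywords** Distributed data · Nonrandom storage · One-shot estimation · Robustness · Minimax risk

## 1 Introduction

A data set that is too large for one computer is kept on several workers, which report to a master. One-shot methods let each worker report once (Zhang et al., 2013), whereas iterative methods alternate between the master and the workers (Jordan et al., 2019). Most guarantees for both kinds suppose that the records were dealt to the workers at random. Records filed by date, site or outcome need not satisfy this, and local estimators can then be inconsistent.

Pilot sampling is the standard remedy. Wang et al. (2020) used it for generalized linear models, and Pan et al. (2021) for quantile regression. Li et al. (2023) combined it with the modal regression loss of Yao et al. (2012). Their estimator resists heavy-tailed errors and is as efficient as its pooled version under any storage. In all these methods the master first forms a pilot estimate, and the workers then evaluate a score at that estimate. At least two rounds are therefore used.

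This leaves two questions. *First*, is the second round necessary? For least squares it is not, because the local cross-product matrices add up under any storage (see, e.g., Alsulaimawi, 2026). A robust likelihood has no such exact summary (Koopman, 1936). However, efficiency is a much weaker demand than sufficiency, and a worker can inspect its own data before deciding what to send. *Second*, if the round is necessary, how much is lost without it?

Existing work does not settle these questions. Zhu et al. (2021) combine local quadratic approximations in one round, which requires consistent local estimators. Huggins et al. (2017) replace the log-likelihood by a polynomial, so that it can be computed from sums. Neither result says what the best protocol can do. The communication lower bounds of Duchi et al. (2014), Braverman et al. (2016) and Barnes et al. (2020) concern identically distributed workers, as does the separation between interactive and noninteractive learning of Dagan and Feldman (2020). We know of no earlier result that gives the exact loss caused by nonrandom storage.

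In this article, we answer both questions for a linear model with standard Gaussian covariates, a bounded coefficient vector and a bounded, uniformly continuous error score. The sample size $N$ grows polynomially in the dimension $p$, and the storage may depend on the responses. Suppose that the message length is $p^\gamma$, with $\gamma$ strictly between two positive integers $k$ and $k+1$, and is polynomially smaller than $N$. We prove that the best one-round protocol retains exactly the information in sums of polynomials of degree $k$ in the covariates. The optimal efficiency is thus a step function of $\gamma$, and every step lies below one. If the errors have no fourth moment, the advantage of one-round robust estimation over least squares disappears as the signal grows. Two workers are enough to cause this loss, and a second round of gradient-sized messages removes it.

The estimator that attains the bound combines polynomial summaries, as in Huggins et al. (2017), with Stein's identity, as in Brillinger (1983), and with the score estimation criterion of Cox (1985). The main contribution is the matching lower bound. We construct a storage rule that moves precisely the nonpolynomial part of the score onto a few workers, whose records say nothing about where that score should be evaluated. The use of many decoys recalls the index problem (Kremer et al., 1999), and we bound the Fisher information of a short message as in Barnes et al. (2020). The conclusion is a statistical relative of the principle of Li et al. (2014) that turnstile streaming algorithms can be replaced by linear sketches.

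Section 2 gives the model, the estimator and the theorems. Section 3 applies them to three error distributions, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 One-shot estimation under arbitrary storage

### 2.1 Problem setup

Let $(X_i,Y_i)$, $1\le i\le N$, be i.i.d. records from
$$
Y=X^\top\beta+\varepsilon,\qquad X\sim N(0,\mathrm{Id}_p),\qquad \beta\in\Theta=\{\beta:\|\beta\|\le R\}. \tag{1}
$$
The error $\varepsilon$ is independent of $X$ and has density $f$. Write $\psi=-f'/f$ for its score and $I_\infty=E\psi^2(\varepsilon)$ for its Fisher information.

A *storage rule* assigns each record to one of $K$ workers. It may be randomized, it may depend on the whole sample, and it is unknown to the statistician. In a *one-round protocol*, each worker sends $B$ bits computed from its own records, and the master computes $\hat\beta$ from these messages. All machines may share a random seed that is independent of the sample and its storage. There is no limit on computation, and the protocol may depend on $f$ and $R$. The minimax risk is
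$$
\mathcal R(B)=\inf_{\text{protocols}}\ \sup_{\beta\in\Theta}\ \sup_{\text{storage rules}}E\|\hat\beta-\beta\|^2 .
$$

### 2.2 Polynomial information and a surrogate estimating equation

If $\|\beta\|=r$, then $T=X^\top\beta$ is $N(0,r^2)$ and $Y=T+\varepsilon$. Let $\mathcal V_k$ be the space of square integrable variables of the form $\sum_{j=0}^{k-1}a_j(Y)T^j$. Define
$$
I_k(r)=\text{the squared }L^2\text{ norm of the projection of }\psi(\varepsilon)\text{ on }\mathcal V_k .
$$
The score for $\beta$ is $X\psi(\varepsilon)$. Replacing $\psi(\varepsilon)$ by its projection gives a polynomial of degree at most $k$ in $X$.

**Proposition 1** *Let $f$ be positive and continuously differentiable, with $I_\infty<\infty$.*

(a) *We have*
$$
I_k(r)=\sup_g\{2E\,\partial_yg(T,Y)-Eg^2(T,Y)\}, \tag{2}
$$
*where $g(t,y)=\sum_{j<k}a_j(y)t^j$ and the $a_j$ are bounded with bounded continuous derivatives. The function $I_k$ is nonincreasing in $r$, and $I_1(r)$ is the Fisher information of the density of $Y$.*

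(b) *For $r>0$, $I_k(r)\uparrow I_\infty$ as $k\to\infty$. Moreover, $I_k(r)=I_\infty$ if and only if $\psi$ is a polynomial of degree less than $k$.*

(c) *If $\psi$ is bounded, then $I_k$ is continuous on $(0,\infty)$, and $I_k(r)<I_\infty$ for all $k$ and $r>0$. If also $E\varepsilon^4=\infty$ and $k\ge2$, then $I_k(r)\to1/\mathrm{Var}(\varepsilon)$ as $r\to\infty$, where $1/\infty=0$.*

For $g$ as in (2) and any fixed $b\in\mathbb R^p$, Stein's identity gives
$$
E\{Xg(X^\top b,Y)\}=b\,E\,\partial_tg(X^\top b,Y)+\beta\,E\,\partial_yg(X^\top b,Y). \tag{3}
$$
This equation is linear in $\beta$ and holds for every $b$. Since $g$ is a polynomial in $t$, its sample version can be computed from sums that the workers form before $b$ is known.

To choose $g$, let $y_1,y_2,\dots$ enumerate the rationals, and put $h_l(y)=\exp\{-(y-y_l)^2/2\}$. For an integer $L$, let $\mathbf g(t,y)$ be the vector of the functions $t^jh_l(y)$ with $0\le j<k$ and $1\le l\le L$. Define
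$$
H=E\,\mathbf g\mathbf g^\top(T,Y),\qquad \mathbf m=E\,\partial_y\mathbf g(T,Y),\qquad \mathbf c=(H+L^{-1}\mathrm{Id})^{-1}\mathbf m,
$$
and let $I_{k,L}(r)=\mathbf c^\top\mathbf m$. For smooth $h$ with bounded derivatives, Stein's identity also gives
$$
E\{T^{j+1}h(Y)\}=r^2\big[jE\{T^{j-1}h(Y)\}+E\{T^jh'(Y)\}\big].
$$
Hence the entries of $H$ and $\mathbf m$ are known polynomials in $r^2$ and in the means $Eh(Y)$, $h\in\mathcal H$. Here $\mathcal H$ is a finite set consisting of the $h_l$, their pairwise products, and derivatives of these. We estimate $\mathbf c$ by substituting estimates of these quantities.

**Remark 1** By (2), $1/I_k$ is the infimum of $Eg^2/(E\,\partial_yg)^2$. When $g$ is the modal regression score, this ratio is the criterion $\xi(h)$ that Li et al. (2023) minimize over the bandwidth. Here it is minimized over scores that are polynomials in the fitted value.

### 2.3 Asymptotic properties and algorithm

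We use the following conditions.

(A1) Model (1) holds with $f$ and $R>0$ fixed. The density $f$ is positive and continuously differentiable, and $I_\infty<\infty$.

(A2) $p\to\infty$, $N=p^{\alpha+o(1)}$ for some $\alpha>1$, and $2\le K\le N$.

(A3) The score $\psi$ is bounded and uniformly continuous.

Condition (A3) is the usual robustness requirement on a score. It holds for the Student, Cauchy and logistic densities and for Huber's least favourable density.

**Theorem 1** *Assume (A1)–(A3). Let $B=p^{\gamma+o(1)}$, where $1<\gamma<\alpha$ and $\gamma$ is not an integer, and put $k=\lfloor\gamma\rfloor$.*

(a) *We have*
$$
\lim_{p\to\infty}\frac Np\,\mathcal R(B)=\frac1{I_k(R)} .
$$

(b) *Suppose also that $K=p^{\kappa+o(1)}$ with $0<\kappa<\alpha+1-\gamma$. The limit is unchanged if we admit only rules that place the records independently of one another and give every worker an expected load within one record of $N/K$.*

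The upper limit on $\kappa$ in (b) says that the total communication $KB$ is polynomially smaller than $Np$, the number of entries in the data. The upper bound in Theorem 1 comes from the following procedure.

**Algorithm 1** (input: $k$, $L$, $R$)

*On each worker:*

1. Put each record independently in $S_0$ with probability $1/\log N$, and otherwise in $S_1$.
2. For $S_0$, send the count and the sums of $X\tanh Y$, $\tanh'Y$ and $h(Y)$, $h\in\mathcal H$.
3. For $S_1$, send the count and the sums of $h_l(Y)X^{\otimes j}$ and $h_l'(Y)X^{\otimes j}$, for $0\le j\le k$ and $l\le L$.

*On the master*, with $\mathbb P_0$ and $\mathbb P_1$ denoting averages over all of $S_0$ and $S_1$:

4. Let $\tilde\beta$ be the projection of $\mathbb P_0(X\tanh Y)/\mathbb P_0(\tanh'Y)$ on $\Theta$. Compute $\hat{\mathbf c}$ from $\|\tilde\beta\|^2$ and the $\mathbb P_0h(Y)$, and set $\hat g=\hat{\mathbf c}^\top\mathbf g$.
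5. With $\hat g$ and its derivatives evaluated at $(X^\top\tilde\beta,Y)$, output the projection on $\Theta$ of
$$
\frac{\mathbb P_1(X\hat g)-\tilde\beta\,\mathbb P_1(\partial_t\hat g)}{\mathbb P_1(\partial_y\hat g)} . \tag{4}
$$

If any step is undefined, the output is zero. The algorithm does not use $f$.

**Theorem 2** *Assume (A1) and (A2), fix $k$ and $L$, and let $J_{k,L}=\min_{0\le r\le R}I_{k,L}(r)$. The bound*
$$
\limsup_{p\to\infty}\ \sup_{\beta\in\Theta}\ \frac NpE\|\hat\beta-\beta\|^2\le\frac1{J_{k,L}}
$$
*is achieved*

(a) *by Algorithm 1 with $O(p^k\log N)$ bits per worker, uniformly over storage rules;*

(b) *in two rounds with $O(p\log N)$ bits per worker, uniformly over storage rules;*

(c) *in one round with $O(p\log N)$ bits per worker, if the records are split evenly at random and $N/K\ge p^{1+\delta}$ for a fixed $\delta>0$.*

*Furthermore, $J_{k,L}\uparrow I_k(R)$ as $L\to\infty$.*

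Since $k$ is arbitrary in (b) and (c), both come arbitrarily close to the risk $p/(NI_\infty)$. The van Trees inequality shows that this cannot be improved even with pooled data. The loss in Theorem 1 therefore arises from nonrandom storage and a single round together.

**Corollary 1** *Assume (A1)–(A3), and let $B\le N^{1-c}$ for a fixed $c>0$. Then*
$$
\liminf_{p\to\infty}\frac Np\mathcal R(B)>\frac1{I_\infty}.
$$
*If $E\varepsilon^4=\infty$, then also*
$$
\liminf_{R\to\infty}\ \liminf_{p\to\infty}\frac Np\mathcal R(B)\ge\mathrm{Var}(\varepsilon).
$$

For centred errors, $\mathrm{Var}(\varepsilon)$ is the normalized risk of least squares.

## 3 Examples

We consider the three error laws in the simulations of Li et al. (2023). Under the conditions of Theorem 1, the best one-round efficiency relative to pooled data is $e_k(R)=I_k(R)/I_\infty$. For messages shorter than a Hessian, that is, for $1<\gamma<2$, Proposition 1(a) and the inequality of Stam (1959) give
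$$
e_1(R)\le\frac1{1+R^2I_\infty}.
$$
With such messages the signal acts as additional noise.

**Example 1** Let $\varepsilon\sim N(0,1)$. The score is linear, so (A3) fails and Theorem 1 does not apply. Here $I_2=I_\infty$, in agreement with the fact that least squares is efficient in one round.

**Example 2** Let $\varepsilon\sim t(3)$. Then $I_\infty=2/3$, $\mathrm{Var}(\varepsilon)=3$ and $E\varepsilon^4=\infty$. For every $k\ge2$, $e_k(R)$ is less than one and decreases to $1/2$ as $R\to\infty$. This limit is the efficiency of least squares. When the signal is strong, messages of $p^{100}$ bits thus do essentially no better than the cross-product matrices, provided that $\alpha>100$.

**Example 3** Let $\varepsilon$ be standard Cauchy. Then $e_1(R)\le2/(2+R^2)$, and $e_k(R)\to0$ as $R\to\infty$ for every $k$. Two short rounds still achieve an efficiency arbitrarily close to one for each $R$.

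## 4 Summary and discussions

Under (A1)–(A3), and for the message lengths in Theorem 1, no one-round protocol improves asymptotically on sums of polynomials in the covariates. A bounded score is never a polynomial, so some information is always lost. This identifies a role for the first round of a pilot method that no shorter-than-sample summary of size $N^{1-c}$ can take over: it tells the workers where to evaluate the score.

The results have limits. The upper bounds use the known Gaussian design, although the lower bound extends automatically to any larger class of designs or error laws. The least favourable storage rule depends on the responses and, as usual in a minimax argument, changes with $\beta$. We claim no loss for storage based on the covariates alone. The theorems concern growing dimension and heavy-tailed errors, and do not cover fixed dimension or adversarially corrupted records. The exact limit remains open at integer $\gamma$ and for $\alpha\le\gamma\le\alpha+1$, beyond which the workers can send the records themselves.

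## Appendix

Constants $c,C>0$ do not depend on $p$ and may change from line to line. A quantity is *negligible* if it is $O(p^{-C})$ for every $C$. When $\psi$ is bounded, we write $\lambda=\sup|\psi|$, so that
$$
e^{-\lambda|t|}\le f(y-t)/f(y)\le e^{\lambda|t|}. \tag{5}
$$

The projection of $\psi(\varepsilon)$ on $\mathcal V_k$ can be computed separately for each value of $Y$. It equals $G(T,Y)$, where $G(\cdot,y)$ is the best approximation of $t\mapsto\psi(y-t)$ by a polynomial of degree less than $k$, in $L^2$ of the law of $T$ given $Y=y$. Thus $I_k(r)=EG^2(T,Y)$.

### Proof of Proposition 1

(a) Integration by parts in $\varepsilon$ gives $E\,\partial_yg=E\{g\psi(\varepsilon)\}$. The expression in (2) is therefore $I_\infty-E\{g-\psi(\varepsilon)\}^2$. It suffices to show that the variables $T^jh_l(Y)$, $j<k$, $l\ge1$, span a dense subspace of $\mathcal V_k$.

Multiplying by the indicator of $\max_j|a_j(Y)|\le n$ and letting $n\to\infty$ reduces the problem to bounded coefficients. The $h_l$ span a dense subspace of $L^2$ of any finite measure, because a finite signed measure whose convolution with the normal density vanishes is zero. Apply this to the measures $E(T^{2j};Y\in dy)$. This proves (2).

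Let $r'>r$ and $W\sim N(0,r'^2-r^2)$. Given $g$, the function $\bar g(t,y)=Eg(t+W,y+W)$ is again admissible in (2). The mean of $\partial_y\bar g$ at level $r$ equals the mean of $\partial_yg$ at level $r'$. By Jensen's inequality, the second moment of $\bar g$ at level $r$ is at most that of $g$ at level $r'$. Hence $I_k(r)\ge I_k(r')$. For $k=1$, $G=E\{\psi(\varepsilon)\mid Y\}$, which is the score of the density of $Y$.

(b) Finite information implies that $f$ is bounded. The law of $T$ given $Y=y$ therefore has Gaussian tails, and polynomials are dense in its $L^2$ space. The conditional squared approximation errors decrease to zero and are bounded by $E\{\psi^2(\varepsilon)\mid Y\}$. Thus $I_k(r)\uparrow I_\infty$.

Equality holds exactly when $\psi(y-t)=G(t,y)$ almost everywhere, since $(T,Y)$ has a positive density. This happens exactly when $\psi$ is a polynomial of degree less than $k$.

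(c) A bounded polynomial is constant, and no density on $\mathbb R$ has a constant score. Hence $I_k(r)<I_\infty$. For $Z\sim N(0,1)$ and $0\le i,j<k$, put
$$
\Sigma_r(y)_{ij}=E\{Z^{i+j}f(y-rZ)\},\qquad v_r(y)_j=E\{Z^j(\psi f)(y-rZ)\}.
$$
Then $I_k(r)=\int v_r^\top\Sigma_r^{-1}v_r\,dy$. The integrand is continuous in $r$. By (5), it is at most $\lambda^2Ef(y-rZ)\le Cf(y)$, locally uniformly in $r$. Continuity follows.

Let $J^*$ be the squared norm of the projection of $\psi$ on those polynomials of degree less than $k$ that lie in $L^2(f)$. Such polynomials in $\varepsilon=Y-T$ belong to $\mathcal V_k$, so $I_k(r)\ge J^*$.

For the reverse inequality, let $\phi$ be the standard normal density. The pair $(Y/r,\varepsilon)$ has density $\phi(v)\omega_r(e)f(e)$, where $\omega_r(e)=\exp\{ve/r-e^2/(2r^2)\}$. Consequently
$$
I_k(r)=\int\phi(v)S_r(v)\,dv,\qquad S_r(v)=\max_{\deg\pi<k}\int(2\pi\psi-\pi^2)\,\omega_rf .
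$$
Fix $v$. The maximizer $\pi_r$ satisfies
$$
S_r(v)=\int\pi_r^2\omega_rf=\int\pi_r\psi\,\omega_rf\le\lambda^2\int\omega_rf .
$$
We have $\omega_r\le e^{v^2/2}$, and $\omega_r\to1$ locally uniformly. The coefficients of $\pi_r$ are therefore bounded as $r\to\infty$. Take a sequence along which $S_r(v)$ tends to its upper limit $S$ and $\pi_r\to\pi$.

Then $\pi_r\sqrt{\omega_r}$ is bounded in $L^2(f)$ and converges pointwise, hence weakly, to $\pi\in L^2(f)$. Also $\psi\sqrt{\omega_r}\to\psi$ strongly. So $S=\int\pi\psi f$, and Fatou's lemma gives $\int\pi^2f\le S$. It follows that $S\le\int(2\pi\psi-\pi^2)f\le J^*$.

The function $\phi S_r$ is at most $\lambda^2$ times the density of $Y/r$, which converges in $L^1$. Hence $\limsup_rI_k(r)\le J^*$.

Finally, if $E\varepsilon^4=\infty$, no polynomial of degree two or more lies in $L^2(f)$. We have $E\psi(\varepsilon)=0$, and $E\varepsilon\psi(\varepsilon)=1$ when the variance is finite. Thus $J^*=1/\mathrm{Var}(\varepsilon)$ for $k\ge2$. □

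### Proof of Theorem 2

We have
$$
I_{k,L}(r)=\max_{\mathbf a}\big(2\mathbf a^\top\mathbf m-\mathbf a^\top H\mathbf a-\|\mathbf a\|^2/L\big).
$$
This is continuous in $r$ and nondecreasing in $L$. By the density argument above, it converges to $I_k(r)\ge I_k(R)$ for each $r\in[0,R]$. For any $z<I_k(R)$, the compact sets $\{r\in[0,R]:I_{k,L}(r)\le z\}$ are nested and have empty intersection, so one of them is empty. Hence $J_{k,L}\uparrow I_k(R)$. We now assume $J_{k,L}>0$, since otherwise the risk bound is vacuous.

(a) The totals received by the master do not depend on the storage. Given their sizes, $S_0$ and $S_1$ are independent i.i.d. samples. Except with negligible probability, $|S_0|\ge N/(2\log N)$ and $|S_1|=(1-o(1))N$.

We use the Marcinkiewicz–Zygmund inequality in Euclidean space. If $n$ independent centred vectors have $2s$-th moments at most $C_sp^s$, then their average has $2s$-th moment at most $C_s'(p/n)^s$. Since $N/p$ grows polynomially, all averages over $S_0$ lie within $1/\log N$ of their means, except with negligible probability.

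Stein's identity gives $E(X\tanh Y)=\beta E\tanh'Y$, and $E\tanh'Y$ is bounded away from zero on $\Theta$. Also $H+L^{-1}\mathrm{Id}\succeq L^{-1}\mathrm{Id}$. On this event, therefore,
$$
\|\tilde\beta-\beta\|+\|\hat{\mathbf c}-\mathbf c\|=o(1)
$$
uniformly over $\Theta$.

Condition on such an $S_0$. By (3), the vector $V=X\hat g-\tilde\beta\,\partial_t\hat g-\beta\,\partial_y\hat g$ has mean zero. The difference between (4) and $\beta$ is $\mathbb P_1V/\mathbb P_1(\partial_y\hat g)$. The function $\hat g$ and its derivatives are polynomials in $t$ with bounded coefficients, and $\mathrm{Var}(\|X\|^2)=2p$. Hence
$$
E\|V\|^2=p\{\mathbf c^\top H\mathbf c+o(1)\},\qquad E\,\partial_y\hat g=\mathbf c^\top\mathbf m+o(1).
$$
The denominator lies within $1/\log N$ of its mean, except with negligible probability. Projection on $\Theta$ cannot increase the error, and it bounds the loss by $4R^2$. Thus, up to a negligible term,
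$$
\frac NpE\|\hat\beta-\beta\|^2\le\frac{\mathbf c^\top H\mathbf c+o(1)}{\{\mathbf c^\top\mathbf m-o(1)\}^2}\le\frac1{J_{k,L}}+o(1),
$$
because $\mathbf c^\top H\mathbf c\le\mathbf c^\top\mathbf m=I_{k,L}(\|\beta\|)$.

Each worker sends $O(p^k)$ numbers. Except with negligible probability, $\max_i\|X_i\|\le N$, and then these numbers are $O(N^{k+1})$. On the events above, rounding them to multiples of $N^{-C}$, for a large fixed $C$, changes the output by $O(1/N)$. So $O(\log N)$ bits per number suffice.

(b) The first round carries the sums over $S_0$. The master broadcasts $\tilde\beta$ and $\hat{\mathbf c}$. Each worker then returns its contribution to the numerator and denominator of (4), which consists of $p+1$ numbers. The estimator is the same as in (a).

(c) Each worker computes its own $\tilde\beta$ and $\hat{\mathbf c}$ from its records in $S_0$. It uses them to form its contribution to the numerator and denominator of (4), and the master takes the ratio of the totals. Since $N/K\ge p^{1+\delta}$, all the local estimates have error $o(1)$, except with negligible probability. Given $S_0$, the vectors $V$ are independent and centred by (3), with the same moment estimates as in (a). The rest of that proof applies. □

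### Proof of Theorem 1

Since $\gamma>k$, the upper bounds follow from Theorem 2(a) by letting $L\to\infty$. For the lower bounds, fix $0<r<R$ and a protocol. We may assume that $\hat\beta\in\Theta$.

**Step 1. The part of the score that polynomials miss.** By (5), the density of $T$ given $Y=y$ is bounded below, uniformly in $y$, by a positive constant on $[-1,1]$. The conditional $L^2$ norm of $G(\cdot,y)$ is at most $\lambda$. Its coefficients are therefore bounded uniformly in $y$. Define
$$
\rho(t,y)=\{\psi(y-t)-G(t,y)\}\,\frac{f(y-t)}{f(y)} .
$$
By (5) and the definition of $G$, for every $y$,
$$
|\rho(t,y)|\le Ce^{C|t|},\qquad E\{\rho(T,y)T^j\}=0\quad(0\le j<k), \tag{6}
$$
where $T\sim N(0,r^2)$.

**Step 2. Candidate coefficients.** Choose $0<\delta<1/4$ with $\gamma+2\delta<k+1$ and $\gamma+4\delta<\alpha$. For part (b), require also $\delta<\min(\kappa,\alpha+1-\gamma-\kappa)$.

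We call $K'$ of the workers *special* and the others *ordinary*. The special workers will hold a fraction of about $\eta$ of the records. For (a), take $K'=1$ and $\eta=p^{-\delta}$. For (b), take $K'=\lfloor Kp^{-\delta}\rfloor$ and $\eta=K'/K$.

Choose $q$ of the form $2^m-1$ with $q^k\asymp p^{\gamma-1+2\delta}$. Put $d=p-q$ and $M=2(q+1)^k$. For some $c>0$ and all large $p$,
$$
d\sim p,\qquad \eta q\to\infty,\qquad B=o(\eta pq^k),\qquad \frac{BK'}{\eta^2}\le Np^{1-c},\qquad \frac{Mp}{N\eta^2}\le p^{-c}. \tag{7}
$$

There are sign vectors $\sigma_1,\dots,\sigma_M\in\{-1,1\}^q$ such that any $2k$ coordinates of a uniformly chosen $\sigma_j$ are independent fair signs (Alon et al., 1986). Put $\theta_j=r\sigma_j/\sqrt q$.

Write a record as $(w,x)$. Here $w=(x^{(1)},y)$ contains the first $q$ covariates and the response, and $x\in\mathbb R^d$ contains the other covariates. Let $\nu$ be the law of a record when $\beta=0$. Define
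$$
t_j=\theta_j^\top x^{(1)},\qquad \rho_j=\rho(t_j,y),\qquad \boldsymbol\rho(w)=(\rho_1,\dots,\rho_M)^\top,\qquad \Gamma=E_\nu\boldsymbol\rho\boldsymbol\rho^\top .
$$
We claim that there is an orthogonal projection $\Pi$ on $\mathbb R^M$ such that
$$
\mathrm{tr}(\Pi\Gamma)\le CM/q,\qquad \|(\mathrm{Id}-\Pi)\Gamma(\mathrm{Id}-\Pi)\|\le CM/q^k. \tag{8}
$$

By (6), the Hermite expansion of $z\mapsto\rho(rz,y)$ has no terms of degree less than $k$. Under $\nu$, the response is independent of the covariates. Hence
$$
\Gamma_{jl}=\sum_{n\ge k}b_n(\sigma_j^\top\sigma_l/q)^n,\qquad b_n\ge0,\qquad \sum_nb_n\le C .
$$
Expand $(\sigma_j^\top\sigma_l/q)^k$ as a sum over $k$-tuples of coordinates. Write this matrix as $D+D'$, where $D$ collects the tuples with distinct entries. Both matrices are positive semidefinite, and the diagonal entries of $D'$ are at most $k^2/q$. Moreover,
$$
D=k!\,q^{-k}\sum_{|S|=k}\chi_S\chi_S^\top,\qquad \chi_S(j)=\prod_{i\in S}\sigma_{ji}.
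$$
By $2k$-wise independence, the vectors $\chi_S$ are orthogonal with squared norm $M$. Thus $\|D\|=k!M/q^k$.

The matrix $W$ with entries $\sum_nb_n(\sigma_j^\top\sigma_l/q)^{n-k}$ is positive semidefinite with bounded diagonal. Writing $\circ$ for the entrywise product, we have $\Gamma=D\circ W+D'\circ W$. By the Schur product theorem, both terms are positive semidefinite, and
$$
\|D\circ W\|\le CM/q^k,\qquad \mathrm{tr}(D'\circ W)\le CM/q .
$$
Let $\Pi$ project on the eigenvectors of $\Gamma$ whose eigenvalues exceed $2\|D\circ W\|$. Each such eigenvector $v$ satisfies $v^\top\Gamma v\le2v^\top(D'\circ W)v$. This proves (8).

**Step 3. The prior and the storage rule.** Put $\tau=(\log p)/\sqrt N$. Let $U$ be an $M\times d$ matrix with rows $u_j^\top$. Its entries are independent, with density $\tau^{-1}\cos^2\{\pi u/(2\tau)\}$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2=o(N)$. Let $J$ be uniform on $\{1,\dots,M\}$ and independent of $U$, and set
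$$
\beta=(\theta_J,u_J).
$$
Since $\|u_J\|^2\le p\tau^2\to0$, we have $\beta\in\Theta$ for large $p$. The rows $u_j$ with $j\ne J$ are the decoys.

Put $\mu(w)=\eta^{-1}U^\top\boldsymbol\rho(w)$, and define two probability densities with respect to $\nu$:
$$
P=\frac{f(y-t_J-x^\top u_J)}{f(y)},\qquad A=\exp\{x^\top\mu-\|\mu\|^2/2\}.
$$
The density $P$ is that of a record from model (1). Under $A$, the variable $w$ has the same law as under $\nu$, and $x$ given $w$ is $N(\mu(w),\mathrm{Id}_d)$. Note that $A$ does not depend on $J$.

Let $s=\eta A/P$. Independently for each record, send it to a uniformly chosen special worker with probability $\min(s,1/2)$. Otherwise send it to a uniformly chosen ordinary worker. For every value of $(J,U)$, this is a storage rule. The special and ordinary records have subprobability densities
$$
\min(\eta A,P/2)\qquad\text{and}\qquad Q=\max(P-\eta A,P/2).
$$

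**Step 4. A negligible modification.** Let $\mathcal E$ be the event that $\max_j|t_j|\le(\log p)^{3/4}$ and that each of
$$
\|\mu\|,\qquad |x^\top\mu|,\qquad |x^\top u_J|,\qquad \big|\|x\|^2/d-1\big|
$$
is at most $1/\log p$. We show that $\mathcal E^c$ has negligible probability when $(J,U)$ follows the prior and the record has density $1$, $A$ or $P$.

Consider the densities $1$ and $A$ first. Under both, $w$ has its law under $\nu$ and is independent of $(J,U)$. The bound on the $t_j$ follows from Gaussian tails, and by (6) it implies $\|\boldsymbol\rho\|^2\le Mp^{o(1)}$. Given $w$, apply Hoeffding's inequality to each coordinate of $\mu$. Except with negligible probability,
$$
\|\mu\|^2\le d\,\eta^{-2}\tau^2\|\boldsymbol\rho\|^2\log^2p\le p^{-c+o(1)},
$$
by (7). Also $\|u_J\|^2\le p^{-c+o(1)}$. Given $(J,U,w)$, the vector $x$ is normal with identity covariance and mean $0$ or $\mu$. The remaining bounds follow from Gaussian and chi-squared tails. For the density $P$, use the Cauchy–Schwarz inequality and $\int P^2d\nu\le C$, which follows from (5).

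On $\mathcal E$, (5) gives
$$
s\le2\eta\exp\{\lambda(\log p)^{3/4}+1\}\to0 .
$$
Therefore $\Delta=\int(\eta A-P/2)_+\,d\nu$ has negligible prior mean. Note also that $\int Q\,d\nu=1-\eta+\Delta$.

Now consider a modified experiment. Each record is independently special with probability $\eta$, and then has density $A$. Otherwise it is ordinary and has density $Q/\int Q\,d\nu$. Within each group, the worker is chosen uniformly. For one record and its worker, the total variation distance between the two experiments is $\Delta$. Their Bayes risks therefore differ by at most $4R^2N\,E\Delta$, which is negligible.

We work in the modified experiment from now on. We give the master $J$, all $u_j$ with $j\ne J$, the seed, the allocation, all ordinary records, and the parts $w$ of the special records. This can only reduce the Bayes risk. The only unknown parameter is $u_J$.

The allocation and the special $w$'s have a law that does not involve $u_J$. The Fisher information about $u_J$ is thus the sum of the information in the ordinary records and the conditional information in the special workers' messages. Let $\mathcal I_{\rm o}$ and $\mathcal I_{\rm s}$ be the traces of these two matrices, averaged over the prior.

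**Step 5. The ordinary records.** The function $Q$ is locally Lipschitz in $u_J$. Write $\nabla$ for the gradient in $u_J$. Where $s<1/2$,
$$
\nabla Q=P\,\psi(y-t_J-x^\top u_J)\,x-A\rho_J\,(x-\mu). \tag{9}
$$
Where $s>1/2$, $\nabla Q$ is half of the first term. Both terms are integrable, uniformly in $u_J$, so we may differentiate under the integral sign.

The score of the normalized density is the centred version of $\nabla Q/Q$. The expected number of ordinary records is $N(1-\eta)\le N\int Q\,d\nu$. Hence
$$
\mathcal I_{\rm o}\le N\,E\int\frac{\|\nabla Q\|^2}{Q}\,d\nu .
$$

Put $P_0=f(y-t_J)/f(y)$ and $G_J=G(t_J,y)$, so that $\rho_J=P_0\{\psi(y-t_J)-G_J\}$. Uniformly on $\mathcal E$, the ratios $P/P_0$ and $Q/P$ and the density $A$ are all $1+o(1)$. By (A3), $\psi(y-t_J-x^\top u_J)=\psi(y-t_J)+o(1)$ there. The terms involving $\psi$ in (9) therefore cancel to first order, and
$$
\|\nabla Q/P-G_Jx\|=o(1)\,(1+|G_J|)\sqrt d\qquad\text{on }\mathcal E .
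$$
Since $\int P_0G_J^2\,d\nu=I_k(r)$, the event $\mathcal E$ contributes at most $d\{I_k(r)+o(1)\}$ to the integral.

For the complement, use $Q\ge P/2$, together with $A/P\le1/(2\eta)$ on $\{s\le1/2\}$. These give
$$
\|\nabla Q\|^2/Q\le4\lambda^2P\|x\|^2+2\eta^{-1}A\rho_J^2\|x-\mu\|^2 .
$$
The second moments of $\|x\|^2$ under $P$ and of $\rho_J^2\|x-\mu\|^2$ under $A$ are $O(d^2)$. By the Cauchy–Schwarz inequality and Step 4, the contribution of $\mathcal E^c$ is negligible. Thus
$$
\mathcal I_{\rm o}\le Nd\{I_k(r)+o(1)\}. \tag{10}
$$

**Step 6. The special messages.** Condition on $U$, the seed, the allocation and the special $w$'s. For a special worker $\ell$, let $F_\ell$ be the matrix with one row $\boldsymbol\rho(w)^\top$ for each of its records. The parts $x$ of these records form the matrix
$$
\eta^{-1}F_\ell U+\Xi_\ell ,
$$
where the $\Xi_\ell$ are independent standard Gaussian matrices. Let $\bar\Xi_\ell$ be the conditional mean of $\Xi_\ell$ given the worker's message. The score of that message with respect to $U$ is $\eta^{-1}F_\ell^\top\bar\Xi_\ell$, and its $J$-th row is the score for $u_J$. The law of these objects does not depend on $J$. Averaging over $J$ gives
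$$
\mathcal I_{\rm s}=\frac1{M\eta^2}\sum_\ell E\|F_\ell^\top\bar\Xi_\ell\|_F^2 .
$$

For a standard Gaussian vector $\Xi$, a unit vector $v$, an event $\mathcal C$ and $z>0$, Jensen's inequality gives
$$
\exp\{zE(v^\top\Xi\mid\mathcal C)\}\le e^{z^2/2}/\Pr(\mathcal C).
$$
Hence $\|E(\Xi\mid\mathcal C)\|^2\le2\log\{1/\Pr(\mathcal C)\}$. A message takes at most $2^B$ values, so the conditional mean of $\|\bar\Xi_\ell\|_F^2$ is at most $2B$. Split $F_\ell^\top\bar\Xi_\ell$ according to $\Pi$, and apply Jensen's inequality to the first part. This yields
$$
E\|F_\ell^\top\bar\Xi_\ell\|_F^2\le d\,E\|F_\ell\Pi\|_F^2+2B\,E\|F_\ell(\mathrm{Id}-\Pi)\|^2 .
$$
By (8),
$$
\sum_\ell E\|F_\ell\Pi\|_F^2=\eta N\,\mathrm{tr}(\Pi\Gamma)\le C\eta NM/q .
$$

For the other term, we use the following bound (Tropp, 2016). If $W_i$ are independent positive semidefinite $M\times M$ matrices, then
$$
E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_iEW_i\Big\|+C\log(2M)\,E\max_i\|W_i\| .
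$$
Take $W_i=(\mathrm{Id}-\Pi)\boldsymbol\rho(w_i)\boldsymbol\rho(w_i)^\top(\mathrm{Id}-\Pi)$ if record $i$ is on worker $\ell$, and $W_i=0$ otherwise. The largest of $NM$ Gaussian variables $|t_j|$ has exponential moments of order $\exp\{O(\sqrt{\log p})\}$. So (6) gives $E\max_i\|W_i\|\le Mp^{o(1)}$. Together with (8), we obtain
$$
E\|F_\ell(\mathrm{Id}-\Pi)\|^2\le C\,\frac{\eta N}{K'}\,\frac{M}{q^k}+Mp^{o(1)} .
$$
Summing over the special workers and using (7),
$$
\mathcal I_{\rm s}\le\frac{CNd}{\eta q}+\frac{CNB}{\eta q^k}+\frac{BK'p^{o(1)}}{\eta^2}=o(Nd). \tag{11}
$$

**Step 7. Conclusion.** We apply the van Trees inequality (Gill and Levit, 1995). It concerns a scalar parameter with an absolutely continuous likelihood, a centred score, and an absolutely continuous prior density that vanishes at the ends of its support. It states that the Bayes mean squared error is at least the reciprocal of the sum of the mean Fisher information and the information of the prior.

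Apply it to each coordinate of $u_J$, conditionally on $J$ and the other entries of $U$. Average and sum using the convexity of $z\mapsto1/z$. By (10) and (11),
$$
E\|\hat\beta-\beta\|^2\ge\frac{d^2}{\mathcal I_{\rm o}+\mathcal I_{\rm s}+d\pi^2/\tau^2}\ge\frac{(1-o(1))\,p}{N\,I_k(r)} .
$$
The $o(1)$ term does not depend on the protocol. By Step 4, the same bound holds for the Bayes risk in the original experiment, and hence for the maximal risk. Letting $r\uparrow R$ and using Proposition 1(c) proves (a).

For (b), the expected loads of special and ordinary workers are
$$
\frac NK-\frac{N\Delta}{K'}\qquad\text{and}\qquad\frac NK+\frac{N\Delta}{K-K'} .
$$
Both lie within one of $N/K$ when $\Delta\le1/N$. The values of $(J,U)$ with $\Delta>1/N$ have negligible prior probability, and the loss is bounded. They can therefore be discarded, which proves (b). □

### Proof of Corollary 1

Choose a noninteger $\gamma$ with $\max\{1,\alpha(1-c)\}<\gamma<\alpha$, and put $k=\lfloor\gamma\rfloor$. Since $\mathcal R$ is nonincreasing in the message length, Theorem 1 gives $\liminf_p(N/p)\mathcal R(B)\ge1/I_k(R)$. Both claims now follow from Proposition 1(c), using $I_1\le I_2$ when $k=1$. □
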